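# Dominance of Model Averaging under Unknown Variance and Bounded Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether averaging can improve on model selection at every parameter value, in a finite sample, when the error distribution is unknown. We show that it can for AIC, BIC and the feasible Mallows criterion, given three or more linear models of which one contains the rest. The same holds for leave-one-out cross-validation among three or more nested models. The mean may lie anywhere in a given proper subspace containing the models, and the error scale is unrestricted. The standardized errors may have any smooth joint density whose score grows linearly, within bounds fixed in advance. This allows non-normality, and heteroskedasticity and correlation of bounded degree. For nested models the same weights can also lower the mean squared error of a single coefficient, provided its estimator changes with each of the last two models. The gain comes from splitting near ties and may be very small. Two impossibility results show that neither the third model nor the restriction on the error covariance can be dropped in general.

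## 1 Introduction

This paper gives a finite-sample case for model averaging which does not require a known variance, normal errors or homoskedasticity. We take a selection rule as it is computed in practice and construct an average of the same candidate estimators. Its risk is strictly smaller at every parameter value and for every error distribution in a nonparametric class.

Hansen (2007) proposed choosing least squares weights by a Mallows criterion and proved asymptotic optimality over a grid of weights. His simulations favored averaging over selection, and he left heteroskedasticity as an open problem. The optimality theory was extended to continuous weights by Wan, Zhang and Zou (2010), Peng, Li and Yang (2023) and Peng (2025), and to heteroskedastic errors by Hansen and Racine (2012) and Liu and Okui (2013). Peng and Yang (2022), B. Cui and Yang (2026) and G. Cui and Yang (2026) compare the best average with the best single model. These results are comparisons with infeasible benchmarks. They leave open whether a researcher who uses AIC could be made better off, whatever the truth, by averaging.

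Exact comparisons have relied on normal theory. With known variance, an admissible estimator of a normal mean is generalized Bayes and hence smooth (Brown (1971)). A discontinuous selection estimator is therefore inadmissible, but this argument neither produces a better average nor applies when the error law is unknown. Kempthorne (1984) showed that no selection rule dominates another. Explicit improvements use Stein shrinkage. Sclove, Morris and Radhakrishnan (1972) improve on a pretest of three or more restrictions, and Hansen (2014) improves asymptotically on the full model when regressors enter in groups of at least four. The closest result to ours is due to Chen, Klusowski and Tan (2023). They prove that a stacked estimator dominates AIC or BIC selection in prediction risk. They assume independent normal errors with known common variance, and nested models whose dimensions differ by at least three.

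Shrinkage is of limited help outside that setting. Its gains depend on how the coordinates are weighted in the loss (Brown (1975)), and similarly on the error covariance. It also needs at least three dimensions, while much of the econometric interest in selection concerns a single coefficient (Magnus and Durbin (1999), Leeb and Pötscher (2005)).

We use a different mechanism. Smoothing a discontinuous decision lowers variance, an idea behind bagging (Breiman (1996), Bühlmann and Yu (2002)) and smoothed AIC weights (Buckland, Burnham and Augustin (1997)). Smoothing ordinarily raises the risk at distant parameter values. Our main contribution is to show that this can be prevented wherever three models meet. There the decision boundary branches like the letter Y. Any distribution under which smoothing one branch is harmful puts far more probability near another branch, where smoothing helps. The argument uses little about the error density or the loss, so one weight function works for a whole class of both.

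The results have three limitations. First, the weights depend on a bound κ for the error class. Any finite bound is allowed, and we show that some restriction is necessary. Second, the class has tails of normal type. Its scale mixtures are covered, but independent Student or Laplace errors are not. Third, this is an inadmissibility theorem, and the gain from our construction can be very small. For nested Mallows selection with normal errors, we show that at least it does not vanish as the sample grows.

Section 2 sets out the framework. Section 3 describes the weights and the basic inequality. Section 4 contains the dominance theorems. Section 5 examines the size of the gain and gives the impossibility results. All proofs are in the Appendix.

## 2 Selection and Averaging

We condition on the regressors and write the $n$ observations as

$$Y=\mu+\sigma e, \tag{1}$$

where $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. Let $|\cdot|$ be the Euclidean norm. For $\kappa\ge2$, let $\mathcal F_\kappa$ be the set of distributions for $e$ with finite second moments and a density $\exp(-\psi)$, where $\psi$ is continuously differentiable and, for all $x,\tilde x$,

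$$|\nabla\psi(x)-\nabla\psi(\tilde x)|\le\kappa\,(1+|x-\tilde x|), \tag{2}$$

$$|x|\le\kappa\,(1+|\nabla\psi(x)|). \tag{3}$$

The class increases with $\kappa$. It contains $N(0,\Omega)$ whenever the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$. For a larger $\kappa$ it contains the sum of such a vector and any independent vector of given maximal length. The errors may thus be heteroskedastic, dependent, skewed or multimodal.

The candidate estimators are Lipschitz maps $\hat\mu_1,\dots,\hat\mu_M$ from $\mathbb R^n$ to $\mathbb R^n$. The leading case is least squares, $\hat\mu_m(y)=P_my$, where $P_m$ projects on a subspace $V_m$ of dimension $k_m$. We write $Q_m=I-P_m$, and $h_{mi}$ for the $i$'th diagonal element of $P_m$.

A *weight function* is a measurable map $W=(w_1,\dots,w_M)$ from $\mathbb R^n$ to the unit simplex. It defines the estimator $\hat\mu_W(y)=\sum_m w_m(y)\hat\mu_m(y)$. For a positive semi-definite matrix $G$, let $|x|_G^2=x'Gx$. The risk is

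$$R(W)=E\,|\hat\mu_W(Y)-\mu|_G^2 .$$

The choice $G=I$ gives the usual squared error of the fit. Other choices give the squared error of the coefficient vector or of forecasts at new regressor values. The choice $G=aa'$ gives the mean squared error for the scalar $a'\mu$, such as one coefficient.

A selection rule is a measurable map $\hat m$ from $\mathbb R^n$ to $\{1,\dots,M\}$. Its weight function $W^0$ puts weight one on $\hat m(y)$. The standard rules minimize one of the following criteria, with ties resolved by the smallest index:

$$C_m(y)=b(k_m)\,|Q_my|^2, \tag{4}$$

$$C_m(y)=|Q_my|^2+2k_m\hat\sigma^2,\qquad \hat\sigma^2=|Q_My|^2/(n-k_M), \tag{5}$$

$$C_m(y)=\sum_{i=1}^n (Q_my)_i^2/(1-h_{mi})^2. \tag{6}$$

In (4), $b$ is any positive and strictly increasing function. AIC corresponds to $b(k)=\exp(2k/n)$, BIC to $b(k)=n^{k/n}$, and generalized cross-validation to $b(k)=(1-k/n)^{-2}$. Criterion (5) is the feasible Mallows criterion and (6) is leave-one-out cross-validation.

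We call a function of $y$ *invariant* if it is unchanged when $y$ is multiplied by a nonzero scalar. All of these rules are invariant.

## 3 Splitting Near Ties

A point $v$ is a *switch point*, with unit normal $\nu$, if near $v$ the rule changes between two models $l\ne m$ across a smooth surface. Precisely, there is a $C^1$ function $\varphi$ on $\nu^\perp$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, such that at points $v+x+t\nu$ near $v$, $x\perp\nu$, the rule selects $m$ if $t>\varphi(x)$ and $l$ if $t<\varphi(x)$. The *jump* at $v$ is $\hat\mu_l(v)-\hat\mu_m(v)$.

Distinct switch points $v_1,\dots,v_J$ form a *crossing set* if the tangent hyperplane at each of them has points of the set strictly on both sides. If they lie in an open ball $U$ of diameter $D$, the set has *margin* $\gamma>0$ in $U$ when

$$\max_i\nu_j'(v_i-v_j)\ge\gamma D\quad\text{and}\quad\min_i\nu_j'(v_i-v_j)\le-\gamma D\qquad\text{for all } j. \tag{7}$$

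The boundary of a convex set contains no crossing set. A branching boundary does. For a rule which minimizes criteria $C_m$, call $y_0$ a *regular tie* if the criteria are $C^1$ near $y_0$, at least three of them attain the minimum at $y_0$, and no three of the gradients of these tied criteria lie on a line.

**Lemma 1** *If $y_0$ is a regular tie, there is a $\gamma>0$ such that every sufficiently small ball centered at $y_0$ contains a crossing set with margin $\gamma$. The set spans $\mathbb R^n$, and its switches are between models tied at $y_0$.*

Given a crossing set, choose a small radius $r$. Let $U_j$ be the open ball of radius $2r$ about $v_j$, and let $\rho(x)=r-|x|$. For small $\varepsilon>0$, the $j$'th *band* consists of the points

$$T_j(x,z)=v_j+x+\left(\varphi_j(x)+\varepsilon z\rho(x)^2\right)\nu_j,\qquad x\perp\nu_j,\ |x|<r,\ |z|<1 .$$

This is a thin layer around the boundary whose thickness tapers to zero at its rim. Let $W^\varepsilon$ put weight one half on each of the two competing models inside each band, and equal $W^0$ elsewhere.

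To cover all of our applications we allow the target to depend on $y$. For $\tau:U\to\mathbb R^n$, let $\|\tau\|$ be the sum of its supremum norm and its Lipschitz constant. For a positive $C^1$ function $p$ on $U$, define

$$\Delta(\tau,p)=\int_U\left(|\hat\mu_{W^\varepsilon}-\tau|_G^2-|\hat\mu_{W^0}-\tau|_G^2\right)p\,dy .$$

**Lemma 2** *Fix a crossing set with margin $\gamma$ in $U$, let $\delta=\gamma/20$, and fix $B\ge1$. For each sufficiently small $r$ there are positive constants $c,C,\varepsilon_0$ such that the following hold for all $\varepsilon\le\varepsilon_0$, all $\tau$ and $p$, and all $0\le G\le I$ under which every jump has norm at least $1/B$.*

1. $\Delta(\tau,p)\le C\varepsilon^2(1+\|\tau\|)\left(1+\sup_U|\nabla\log p|\right)\sup_Up$.

2. *If some vector $\eta$ satisfies*

$$\sup_U|\nabla\log p-\eta|\le\delta|\eta|+B\quad\text{and}\quad\|\tau\|\le B(1+|\eta|), \tag{8}$$

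*then* $\Delta(\tau,p)\le-c\,\varepsilon\max_j\inf_{U_j}p$.

Splitting the weight gains a term of order $\varepsilon$ and costs a term of order $\varepsilon^2$. The cost is multiplied by the size of the target and by the slope $\eta$ of the log density, and both are unbounded. The point of part 2 is that $\varepsilon_0$ does not depend on $\eta$. If the density rises along a band, its mass moves to the rim, where the band is thin and the cost is small. If it rises across the band, then (7) supplies another band with exponentially more mass.

## 4 Dominance

Our main result places no restriction on the error scale.

**Theorem 1** *Suppose that the candidate estimators are Lipschitz and satisfy $\hat\mu_m(sy)=s\hat\mu_m(y)$ for all real $s$. Suppose that the selection rule is invariant and has a regular tie at a unit vector $y_0$. For every $\kappa\ge2$ there is an invariant weight function $W$ such that*

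$$R(W)<R(W^0) \tag{9}$$

*simultaneously for*

1. *all $\sigma>0$ and all error distributions in $\mathcal F_\kappa$;*
2. *all $\mu$ with $|\mu'y_0|\le(1-1/\kappa)|\mu|$;*
3. *all $0\le G\le I$ with $|\hat\mu_l(y_0)-\hat\mu_m(y_0)|_G\ge1/\kappa$ for every pair of distinct tied models.*

The weights repeat the local construction at every scale:

$$W(y)=W^0(y)+\int_{-\infty}^{\infty}\left(W^\varepsilon(y/s)-W^0(y)\right)\frac{ds}{|s|}. \tag{10}$$

Condition 2 excludes only a cone around the line through $y_0$, and this cone can be made arbitrarily narrow. Every candidate model may be misspecified. Since risk is linear in the distribution of $Y$, inequality (9) also holds for mixtures over $\sigma$ and $\mathcal F_\kappa$ with finite second moments. Multivariate Student errors are an example.

We next show that the standard criteria have the required ties.

**Theorem 2** *Let the candidates be least squares fits on $M\ge3$ distinct subspaces, with $V_m\subset V_M\subset\mathbb V$ for a given subspace $\mathbb V\ne\mathbb R^n$. Fix $\kappa\ge2$.*

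1. *If the rule minimizes (4) or (5), there is an invariant weight function satisfying (9) for all $\mu\in\mathbb V$, all $\sigma>0$, all error distributions in $\mathcal F_\kappa$, and all $\kappa^{-1}I\le G\le I$.*

2. *If $V_1\subset\dots\subset V_M$, the same holds for (6), provided $h_{Mi}<1$ for all $i$. Moreover, for nested models, any of the three criteria, and any given vector $a$ with*

$$P_{M-2}a\ne P_{M-1}a\ne P_Ma, \tag{11}$$

*the weights can be chosen so that (9) also holds for $G=aa'$.*

There is no further condition on the design or the sample size, and regressors may enter one at a time. Condition (11) says that each of the last two enlargements of the model changes the estimator of $a'\mu$.

As an illustration, consider a treatment coefficient estimated with zero, one or two controls, where each added control changes the estimator. If the number of controls is chosen by AIC, BIC or cross-validation, the resulting estimator of the coefficient is inadmissible. One average of the three estimates has smaller mean squared error for all coefficient values, all error scales and every error distribution in $\mathcal F_\kappa$.

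If the error scale is bounded above and below, it can be absorbed into $\mathcal F_\kappa$. We can then allow every $\mu$, and rules which are not based on a criterion.

**Theorem 3** *Let the candidate estimators be Lipschitz, and let $\hat m$ be any selection rule which has a crossing set. Set $\sigma=1$. For every $\kappa\ge2$ there is a weight function satisfying (9) for all $\mu\in\mathbb R^n$, all error distributions in $\mathcal F_\kappa$, and all $0\le G\le I$ under which the jumps at the crossing set have norm at least $1/\kappa$.*

The hypothesis is mild for an invariant rule. Invariance forces $\nu'v=0$ at a switch point, for otherwise nearby multiples of $v$ would select different models. So if the switch points with nonzero jump span $\mathbb R^n$, a basis of them together with its negatives is a crossing set. One curved piece of boundary across which the fit jumps is enough. This applies, for example, to a stepwise procedure whose final fit somewhere turns on a $t$-test with at least two residual degrees of freedom.

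## 5 Size and Limits of the Gain

The constants in the preceding section depend on $n$. For nested Mallows selection with normal errors we can remove this dependence.

Let $d=k_M-k_1$. Let $H$ be an $n\times d$ matrix with orthonormal columns, the first $k_m-k_1$ of which span $V_m\cap V_1^\perp$ for each $m$. Then $t=H'Y/\hat\sigma$ is the vector of conventional $t$-ratios of the orthogonalized optional regressors.

**Theorem 4** *Suppose that there are $M\ge3$ strictly nested least squares models, the rule minimizes (5), and $G=I$. Fix $\kappa\ge2$. There are a weight function $W$ of $t$ alone and constants $c,N_0>0$, all depending only on $\kappa$ and the differences $k_m-k_1$, such that*

$$R(W)\le R(W^0)-c\,\sigma^2\exp\left(-\frac{|H'\mu|^2}{2\sigma^2}\right)$$

*whenever $n-k_M\ge N_0$, $\mu\in V_M$, $\sigma>0$, and $e\sim N(0,\Omega)$ with $I\le\Omega\le\kappa I$.*

For fixed model dimensions and optional coefficients local to zero, the gain is thus of the same order in $n$ as the risk itself.

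Our last result shows that dominance can fail with only two models, or with no restriction on the error covariance.

**Theorem 5** *Let the least squares models be strictly nested with $k_M<n$, let the rule minimize (4) or (5), and let $W$ be an invariant weight function.*

1. *Suppose $M=2$, $e\sim N(0,I)$, $G=aa'$, and $W$ depends on $y$ only through $Q_1y$. If $R(W)\le R(W^0)$ for all $\mu\in V_2$ and $\sigma>0$, then $a'\hat\mu_W=a'\hat\mu_{W^0}$ almost everywhere.*

2. *Suppose $M\ge2$ and $G=I$. If $R(W)\le R(W^0)$ for all $\mu\in V_M$ and all centered normal errors, with arbitrary and possibly singular covariance, then $\hat\mu_W=\hat\mu_{W^0}$ almost everywhere.*

The restriction to functions of $Q_1y$ in part 1 is empty when $k_1=0$, and the two models may differ by any number of regressors. Part 2 applies to every invariant average, including those built on Stein shrinkage.

## 6 Appendix

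Throughout, $c$ and $C$ denote positive constants which may change from line to line. Except in the proofs of Lemma 3 and Theorem 5, they do not depend on $\varepsilon$, $\mu$, $\sigma$, $G$ or the error distribution.

**Proof of Lemma 1.** Let $g_m=\nabla C_m(y_0)$ for the tied models. Call $u$ a wall direction if exactly two of them minimize $g_m'u$. As no three $g_m$ are collinear, the directions with three or more minimizers lie in finitely many subspaces of codimension two.

Every half-space $\{u:w'u>0\}$ contains a wall direction. Otherwise the minimizer would be unique on the half-space less these subspaces. That set is connected, so the minimizer would be a single index $m$. Then $(g_l-g_m)'u\ge0$ on the half-space for all tied $l$, so every $g_l-g_m$ would be a multiple of $w$, a contradiction. By compactness there are distinct unit wall directions $u_1,\dots,u_J$ and $\gamma_0>0$ with

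$$\max_jw'u_j\ge\gamma_0|w|\quad\text{for all }w. \tag{12}$$

Let $l,m$ be the two minimizers for $u_j$, and let $\nu_j^0=(g_l-g_m)/|g_l-g_m|$, which is orthogonal to $u_j$. As $h\downarrow0$, the function $C_l-C_m$ is $o(h)$ at $y_0+hu_j$, and its derivative along $\nu_j^0$ is bounded away from zero nearby. It therefore vanishes at some $v_j=y_0+hu_j+o(h)$. For small $h$ all other criteria are strictly larger there. By the implicit function theorem, $v_j$ is a switch point with normal $\nu_j=\nu_j^0+o(1)$.

Applying (12) to $w=\pm\nu_j^0$ gives (7) with $D=4h$ and $\gamma=\gamma_0/8$. By (12) the $u_j$ affinely span $\mathbb R^n$, and hence so do the $v_j$ for small $h$. ∎

**Proof of Lemma 2.** Note that $\gamma\le1$. Take $r\le\delta D$ so small that the $U_j$ are disjoint subsets of $U$, the rule is described by $\varphi_j$ on $U_j$, and $|\nabla\varphi_j(x)|\le\delta$ for $|x|\le r$. Since the estimators are Lipschitz and $G\le I$, we may also require that the two competing estimators differ by at least $1/(2B)$ in $G$-norm on $U_j$. Let $2\varepsilon r\le\delta$. The $j$'th band then lies in $U_j$, and $T_j$ has Jacobian $\varepsilon\rho^2$. Define

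$$I_{jk}=\int_{-1}^1\int_{|x|<r}\rho(x)^k\,p(T_j(x,z))\,dx\,dz .$$

Let $m$ be selected for $z>0$ and $l$ for $z<0$. In the band, the change in loss equals

$$\tfrac12\operatorname{sgn}(z)A-\tfrac14|\hat\mu_l-\hat\mu_m|_G^2,\qquad A=(\hat\mu_l-\hat\mu_m)'G(\hat\mu_l+\hat\mu_m-2\tau).$$

The supremum and the Lipschitz constant of $A$ are at most $C(1+\|\tau\|)$. Let $L=1+\sup_U|\nabla\log p|$. Pair $y=T_j(x,z)$ with $\tilde y=T_j(x,-z)$, so that $|y-\tilde y|\le2\varepsilon\rho^2$. Using $|p(y)-p(\tilde y)|\le L|y-\tilde y|\,(p(y)+p(\tilde y))$, we obtain

$$|A(y)p(y)-A(\tilde y)p(\tilde y)|\le C\varepsilon\rho^2(1+\|\tau\|)L\,(p(y)+p(\tilde y)).$$

Integrating over the bands gives

$$\Delta(\tau,p)\le\sum_j\left(C\varepsilon^2(1+\|\tau\|)L\,I_{j4}-c\,\varepsilon I_{j2}\right). \tag{13}$$

This proves part 1.

Under (8) we have $(1+\|\tau\|)L\le C(1+|\eta|)^2$. Also $I_{j2}\ge c\inf_{U_j}p$. Part 2 therefore follows from (13), for small $\varepsilon_0$, once we show that

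$$(1+|\eta|)^2I_{j4}\le C\sum_iI_{i2}\quad\text{for every }j. \tag{14}$$

If $|\eta|\le B/\delta$, this holds because $I_{j4}\le r^2I_{j2}$. Otherwise $|\nabla\log p-\eta|\le2\delta|\eta|$ on $U$. Write $\eta/|\eta|=\alpha u+\beta\nu_j$, where $\alpha\ge0$ and $u$ is a unit vector orthogonal to $\nu_j$.

Suppose first that $\alpha\ge6\delta$. For fixed $z$, the derivative of $T_j$ along $u$ is almost everywhere $u+\chi\nu_j$ with $|\chi|\le\delta+2\varepsilon r\le2\delta$. Thus

$$\partial_u\log(p\circ T_j)\ge\left(\alpha-2\delta-2\delta(1+2\delta)\right)|\eta|\ge\delta|\eta| .$$

Multiply by $\rho^k\,p\circ T_j$ and integrate by parts in $x$. Since $\rho$ vanishes at the rim and $|\partial_u\rho|\le1$, we find $\delta|\eta|I_{jk}\le kI_{j,k-1}$. Taking $k=4$ and $k=3$ gives $\delta^2|\eta|^2I_{j4}\le12I_{j2}$, which implies (14).

Suppose next that $\alpha<6\delta$. Then $\eta/|\eta|$ is within $\sqrt2\alpha\le9\delta$ of $\nu_j$ or $-\nu_j$. By (7) there is an $i$ with $\eta'(v_i-v_j)\ge11\delta D|\eta|$. For $y\in U_j$ and $\tilde y\in U_i$,

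$$\log p(\tilde y)-\log p(y)\ge(11\delta D-4r-2\delta D)|\eta|\ge5\delta D|\eta| .$$

Hence $I_{j4}\le C\exp(-5\delta D|\eta|)I_{i2}$, which again implies (14). ∎

**Proof of Theorem 1.** Take $\gamma$ from Lemma 1 and $\delta=\gamma/20$. Let $U$ be a ball centered at $y_0$ with diameter $D\le\delta/(4\kappa^3)$. Choose it so small that Lemma 1 applies and the jumps at the crossing set have $G$-norm at least $1/(2\kappa)$ for every $G$ in condition 3. Since the $v_j$ span $\mathbb R^n$, there is a $c_0\in(0,1)$ with $\max_j|w'v_j|\ge c_0|w|$ for all $w$. We apply Lemma 2 with

$$B=2\kappa^5+\kappa/D\quad\text{and}\quad r\le c_0/4 .$$

Define $W$ by (10). The integrand vanishes unless $y/s\in U$. The set of such $s$ has one sign, and its measure under $ds/|s|$ is at most $\log(5/3)<1$. So $W(y)$ is a convex combination of $W^0(y)$ and the vectors $W^\varepsilon(y/s)$. It is therefore a weight function, and it is invariant because $ds/|s|$ is.

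By invariance we may set $\sigma=1$. Convexity of the loss, Fubini's theorem and the substitution $y=su$ give

$$R(W)-R(W^0)\le\int|s|^{n+1}\Delta(\mu/s,p_s)\,ds,\qquad p_s(u)=\exp(-\psi(su-\mu)). \tag{15}$$

*Scales $|s|\ge1$.* Let $\eta_s=-s\nabla\psi(sy_0-\mu)$. Condition 2 implies $|sy_0-\mu|^2\ge(s^2+|\mu|^2)/\kappa$, and so $|s|+|\mu|\le\kappa|sy_0-\mu|$. By (3), $s^2+|s||\mu|\le\kappa^2(|s|+|\eta_s|)$. As $2\kappa^2|s|\le s^2+\kappa^4$, it follows that

$$s^2+2|s||\mu|\le\kappa^4+2\kappa^2|\eta_s| . \tag{16}$$

By (2) and (16), on $U$,

$$|\nabla\log p_s-\eta_s|\le\kappa|s|+\kappa Ds^2\le2\kappa Ds^2+\kappa/D\le\delta|\eta_s|+B .$$

For $|s|\ge1$, (16) also gives $|\mu/s|\le B(1+|\eta_s|)$. Thus (8) holds, and

$$\Delta(\mu/s,p_s)\le-c\,\varepsilon\max_j\inf_{U_j}p_s\qquad\text{for all }|s|\ge1. \tag{17}$$

Now let $\zeta=-\nabla\psi(-\mu)$ and $p_0=\exp(-\psi(-\mu))$. By (2),

$$|\log(p_s(u)/p_0)-s\zeta'u|\le\kappa|su|(1+|su|). \tag{18}$$

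Choose $j$ with $|\zeta'v_j|\ge c_0|\zeta|$. Consider those $s$ with $6/c_0\le|s|\le6/c_0+1$ and $s\zeta'v_j\ge0$. For them $s\zeta'u\ge3|\zeta|$ on $U_j$. By (17) and (18), the scales $|s|\ge1$ contribute at most $-c\,\varepsilon p_0\exp(3|\zeta|)$ to (15).

*Scales $|s|<1$.* Here $|\nabla\log p_s|\le|\zeta|+3\kappa$ and $p_s\le Cp_0\exp(2|\zeta|)$ on $U$. Also $|\mu|\le\kappa(1+|\zeta|)$ by (3). By part 1 of Lemma 2, these scales contribute at most

$$C\varepsilon^2(1+|\zeta|)^2p_0\exp(2|\zeta|)\le C\varepsilon^2p_0\exp(3|\zeta|).$$

Adding the two contributions,

$$R(W)-R(W^0)\le(C\varepsilon-c)\,\varepsilon\,p_0\exp(3|\zeta|),$$

which is negative for any fixed $\varepsilon<\min(\varepsilon_0,c/C)$. ∎

**Proof of Theorem 2.** It suffices to find a regular tie $y_0\notin\mathbb V$ at which the tied fits are distinct and, for the last claim, have distinct inner products with $a$. The criteria are homogeneous, so $y_0$ can be normalized. Theorem 1 with a sufficiently large value of $\kappa$ then gives the result.

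*Part 1.* Let $V_l$ be maximal under inclusion among the models other than $M$, and let $j$ be a third model. A subspace is not a finite union of proper subspaces, so some $x\in V_l$ belongs to no model other than $l$ and $M$.

Fix a nonzero $\xi\in V_M^\perp$. If $V_j\not\subset V_l$, take $z\in V_j\setminus V_l$. Otherwise take a nonzero $z\in V_M\cap V_l^\perp$. Since $C_l(\xi)<C_M(\xi)$ and $Q_lz\ne0$, we can rescale $z$ so that $C_l=C_M$ at $y_1=z+\xi$. At $y_1$, model $j$ has the same residual as model $M$ in the first case, and as model $l$ in the second. It is also smaller than that model, so $C_j<C_l=C_M$ at $y_1$. At $y_2=y_1+\lambda x$ with $\lambda$ large, models $l$ and $M$ are tied and strictly better than all others.

The segment from $y_1$ to $y_2$ lies in the smooth hypersurface

$$\mathcal S=\{y:C_l(y)=C_M(y),\ Q_My\ne0\}.$$

If $m\ne m'$ have the same dimension, $P_m-P_{m'}$ is nonzero with trace zero, so its kernel has codimension at least two. The kernel contains $\xi$, where $C_l\ne C_M$, so it meets $\mathcal S$ in a semi-algebraic set of dimension at most $n-3$. Finitely many such sets do not disconnect a component of $\mathcal S$. After moving $y_1$ and $y_2$ slightly, we can join them by a path in $\mathcal S$ which avoids these kernels.

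Let $y_0$ be the first point on the path from $y_2$ at which a third model attains the minimum. Tied models of equal dimension have distinct fits by construction. Tied models of unequal dimension have unequal residual sums of squares, and hence distinct fits.

Suppose three tied gradients were collinear, so that $\sum\lambda_m\nabla C_m(y_0)=0$ and $\sum\lambda_m=0$ for coefficients not all zero. Under (4), this says $\sum\lambda_mb(k_m)Q_my_0=0$. Applying $Q_M$ gives $\sum\lambda_mb(k_m)=0$, and then $\sum\lambda_mb(k_m)P_my_0=0$. Under (5), applying $P_M$ gives $\sum\lambda_mP_my_0=0$. In either case the three fits are collinear. This is impossible, since they are distinct points on the sphere with center $y_0/2$ and radius $|y_0|/2$. So $y_0$ is a regular tie.

Orthogonal maps which fix $V_M$ pointwise preserve the criteria and the fits. Use one to move $Q_My_0$ into $\mathbb V^\perp$. Then $y_0\notin\mathbb V$.

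*Part 2.* If no $a$ is given, take any $a$ satisfying (11). Let $u=(P_{M-1}-P_{M-2})a$ and $v=(P_M-P_{M-1})a$, both nonzero. Choose $\xi\in V_M^\perp\setminus\mathbb V$. Under (6), choose it with no zero coordinate, which is possible because $h_{Mi}<1$. Consider

$$y=x+\alpha u+\beta v+\xi,\qquad x\in V_{M-2}.$$

The residuals of models $M$, $M-1$ and $M-2$ are $\xi$, $\xi+\beta v$ and $\xi+\beta v+\alpha u$.

The difference $C_{M-1}-C_M$ is a strictly convex quadratic in $\beta$ alone. It is negative at $\beta=0$; under (6) this is because leverages increase with the model, strictly in some coordinate. So it has two simple roots of opposite sign. Take $\beta$ to be one of them. Under (6), fix an $i$ with $h_{M-2,i}<h_{M-1,i}$ and take a root with $\xi_i+\beta v_i\ne0$.

Then $C_{M-2}-C_{M-1}$ is a strictly convex quadratic in $\alpha$ which is negative at zero. Of its two simple roots, take one with $\alpha|u|^2+\beta|v|^2\ne0$.

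The Jacobian of the two differences with respect to $(\alpha,\beta)$ is triangular and nonsingular, so the three gradients are not collinear. If $M>3$, take $x\notin V_{M-3}$ so large that all smaller models are strictly worse. The point $y$ is then a regular tie outside $\mathbb V$. The three estimates of $a'\mu$ differ by $\alpha|u|^2$, $\beta|v|^2$ and their sum, none of which is zero. ∎

**Proof of Theorem 3.** Let $U$ be any ball containing the crossing set. Put $p(y)=\exp(-\psi(y-\mu))$, $\tau=\mu$ and $\eta=-\nabla\psi(-\mu)$. By (2) and (3), condition (8) holds with $B=\kappa(1+\sup_U|y|)$. Lemma 2 gives $R(W^\varepsilon)-R(W^0)=\Delta(\tau,p)<0$. ∎

**Proof of Theorem 4.** In this proof, constants do not depend on $n$ or on the design. Set $\sigma=1$ and $N=n-k_M$.

Let $\Pi_m$ project $\mathbb R^d$ on its first $k_m-k_1$ coordinates. The rule minimizes $2k_m-|\Pi_mt|^2$. All models tie where $|(\Pi_m-\Pi_{m-1})t|^2=2(k_m-k_{m-1})$ for every $m\ge2$. This tie is regular and the fits $\Pi_mt$ are distinct, since their successive differences are orthogonal and nonzero.

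Take the crossing set from Lemma 1 and add its negatives. The result is a crossing set in a ball $U$ of radius $R$ about the origin, and $\max_jw'v_j\ge c_0|w|$ for some $c_0\in(0,1)$. Let $\delta$ be as in Lemma 2. We use the weights $W^\varepsilon(t)$ for the estimators $\Pi_mt$, with $r\le c_0/8$.

*Conditioning.* Let $z=H'Y\sim N(\theta,\Sigma)$, where $\theta=H'\mu$ and $I\le\Sigma\le\kappa I$. Let $f$ be its density, $p_0=f(0)$ and $\zeta=\Sigma^{-1}\theta$. Write

$$Q_MY=\xi+Fz,\qquad F=Q_M\Omega H\Sigma^{-1}.$$

The operator norm of $F$ is at most $\kappa$. The vector $\xi$ is normal and independent of $z$. Its mean has length at most $\kappa|\zeta|$, and its covariance lies between $I$ and $\kappa I$ on the $N$-dimensional space $V_M^\perp$.

Condition on $\xi$, and put $s=|\xi|/\sqrt N$ and $x=z/s$. Then

$$\hat\sigma=sS(x),\qquad t=x/S(x),\qquad S(x)=\left|\,\xi/|\xi|+N^{-1/2}Fx\,\right| .$$

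For large $N$ and $t\in U$, the map $x\mapsto tS(x)$ is a contraction. Let $x(t)$ be its fixed point. By the implicit function theorem, $x(t)-t$ and $S(x(t))-1$ are $O(N^{-1/2})$ on $U$, as are their first two derivatives.

The conditional risk difference is $s^{d+2}\Delta(\tau,p)$, where

$$\tau(t)=\frac{\theta}{sS(x(t))},\qquad p(t)=S(x(t))^2\,|\det\nabla x(t)|\,f(sx(t)).$$

We have $\|\tau\|\le C|\zeta|/s$. With $\eta=s\zeta$, there is a constant $K$ such that on $U$

$$|\log(p/p_0)-\eta't|+|\nabla\log p-\eta|\le K\left(1+s^2+N^{-1/2}|\eta|\right). \tag{19}$$

Define

$$\delta_1=\min(\delta,c_0/4),\qquad s_0=\frac{c_0}{8(R+1)},\qquad s^*=\max\left(4\sqrt\kappa,\ \frac{\delta_1|\zeta|}{2K}\right).$$

For large $N$ and $s\le s^*$, the right side of (19) is at most $\delta_1|\eta|+C$.

For large $N$ we also have $\kappa|\zeta|\le\sqrt Ns^*/2$. Using $P(\chi_N^2>q)\le2^{N/2}\exp(-q/4)$, it follows that for $\lambda\ge s^*$,

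$$P(s>\lambda)\le P\left(\chi_N^2>\frac{N\lambda^2}{4\kappa}\right)\le\exp\left(-\frac{N\lambda^2}{32\kappa}\right). \tag{20}$$

Moreover, $\xi$ is a standard normal vector plus an independent vector, so $P(s<1/2)\le P(\chi_N^2<N/4)$. Thus $P(1/2\le s\le s^*)\ge1/2$ for large $N$.

*Three ranges.* For $s_0\le s\le s^*$, condition (8) holds with a fixed $B$, so the conditional risk difference is negative. If also $s\ge1/2$, then (19) gives $\max_j\inf_{U_j}p\ge c\,p_0\exp(c_0|\zeta|/4)$. This range therefore contributes at most $-c\,\varepsilon p_0\exp(c_0|\zeta|/4)$.

For $s<s_0$, part 1 of Lemma 2 and (19) bound the contribution by $C\varepsilon^2(1+|\zeta|)^2p_0\exp(c_0|\zeta|/8)$.

For $s>s^*$, we have $\|\tau\|\le C$, $p\le C$ and $|\nabla\log p|\le Cs^2$. By part 1 of Lemma 2 and (20), the contribution is at most

$$C\varepsilon^2E\left(s^{d+4}1\{s>s^*\}\right)\le C\varepsilon^2\exp\left(-\frac{N(s^*)^2}{64\kappa}\right)\le C\varepsilon^2p_0 .$$

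The last step holds for large $N$, because $s^*\ge c|\zeta|$ and $p_0\ge c\exp(-\kappa|\zeta|^2/2)$.

For a small fixed $\varepsilon$, the three contributions sum to at most $-c\,\varepsilon p_0$. Finally, $p_0\ge c\exp(-|\theta|^2/2)$. ∎

The next lemma combines the information inequality argument of Hodges and Lehmann (1951) with the use of distant alternatives, as in Stein (1956).

**Lemma 3** *Let $Y\sim N(\mu,I_d)$, let $P$ project on a proper subspace $V$, and let $a\in V$ be a unit vector. Let $\mathcal K=\{y:|Py|\le\lambda|y|\}$ with $0<\lambda<1$. Let $q:\mathbb R^d\to[0,1]$ be measurable, invariant and zero on $\mathcal K$. Suppose that for all $\mu\in V$,*

$$\Gamma(\mu):=E\left[\left((1-q(Y))a'Y-a'\mu\right)^2-(a'Y-a'\mu)^2\right]\le C\,E\left[(|Y|^2+|\mu|^2)1_{\mathcal K}(Y)\right].$$

*Then $q=0$ almost everywhere.*

**Proof of Lemma 3.** Suppose not. The essential support of $q$ then contains a unit vector $\omega$ with $|P\omega|>\lambda$ and $a'\omega>0$. Fix $\beta$ with $1-|P\omega|^2<\beta<1-\lambda^2$. The squared distance from $\mu\in V$ to $\mathcal K$ is at least $(1-\lambda^2)|\mu|^2$, so

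$$\Gamma(\mu)\le C\exp(-\beta|\mu|^2/2). \tag{21}$$

Let $g(y)=-q(y)a'y$, $u=P\omega/|P\omega|$ and $\bar u=u-2(a'u)a$. For $A>0$ put $\mu_t=Au+ta$ and $h(t)=E_{\mu_t}g$. Differentiating the normal density gives

$$\Gamma(\mu_t)=E_{\mu_t}g^2+2\,dh/dt\ge h^2+2\,dh/dt .$$

Multiply by $\exp(-\alpha t)$, with $\alpha>0$, and integrate by parts over $t>0$. Since $h^2+2\alpha h\ge-\alpha^2$,

$$\int_0^\infty\exp(-\alpha t)\,\Gamma(\mu_t)\,dt\ge-\alpha-2h(0).$$

Now use (21) and $|\mu_t|^2\ge A^2+t^2$, and let $\alpha\downarrow0$. This gives $-E_{Au}g\le C\exp(-\beta A^2/2)$. The same argument along $A\bar u-ta$ gives $E_{A\bar u}g\le C\exp(-\beta A^2/2)$. Adding the two, with $\phi$ the standard normal density,

$$\int q(y)\,a'y\left(1-\exp(-2A(a'u)(a'y))\right)\phi(y-Au)\,dy\le C\exp(-\beta A^2/2).$$

The integrand is nonnegative. Restrict the integral to $y=Ax$, with $x$ in a small ball about $|P\omega|\,\omega$. On this ball $|x-u|^2\le\beta$, the quantity $a'x$ is bounded below by a positive constant, and $q$ has positive integral. The left side is thus at least $cA^{d+1}\exp(-\beta A^2/2)$ for large $A$, a contradiction. ∎

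**Proof of Theorem 5.** Set $\sigma=1$.

*Part 1.* Let $a_1=(P_2-P_1)a$. The claim is trivial if $a_1=0$, so take $|a_1|=1$. The estimation error is $a'P_1e+(w_2a_1'Y-a_1'\mu)$. The first term is centered and independent of $Q_1Y$, so it adds the same constant to both risks. We may therefore work in $V_1^\perp$ with $V=V_2\cap V_1^\perp$.

There the rule selects model 1 on a cone $\mathcal K$ of the form in Lemma 3. The hypothesis of the lemma holds for $q=(1-w_2)1_{\mathcal K^c}$, so $w_2=1$ almost everywhere outside $\mathcal K$. At $\mu=0$ the risk difference is then $E[w_2^2(a_1'Y)^21_{\mathcal K}]$. Hence $w_2=0$ almost everywhere on $\mathcal K$.

*Part 2.* Fix $m\ge2$ and unit vectors $u\in V_m\setminus V_{m-1}$ and $v\in V_m^\perp$, with $Q_Mv\ne0$ and $C_m(v)<C_l(v)$ for all $l>m$. On the plane $y=zu+sv$, the rule selects $m$ exactly when $|z|>\lambda|y|$ for some $\lambda\in(0,1)$, apart from a null set. Take $\mu=\theta u$, and let the error covariance be the projection on this plane.

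Where $m$ is selected, the loss of selection is $(z-\theta)^2$. The loss of $W$ is at least

$$(u'\hat\mu_W-\theta)^2=((1-q)z-\theta)^2,\qquad q=\sum_{l<m}w_l|Q_lu|^2 .$$

Set $q=0$ on the rest of the plane. Lemma 3 with $d=2$ shows that $w_l=0$ for all $l<m$, at almost every point of the plane where $m$ is selected.

Almost every $y\in\mathbb R^n$ at which $m$ is selected lies in such a plane. Using polar coordinates in $V_m$ and $V_m^\perp$, we conclude that $W$ almost everywhere puts no weight on models smaller than the selected one. Hence $\hat\mu_W-\hat\mu_{W^0}$ is orthogonal to $\hat\mu_{W^0}$. At $\mu=0$ with covariance $I$, the risk difference is then $E|\hat\mu_W-\hat\mu_{W^0}|^2$, which must be zero. ∎
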